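# Global Convergence of Deep ResNet by Counting Activation Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Zhang, Yu, Yi, Chen and Liu that gradient descent trains an over-parameterized ReLU ResNet to zero loss at a rate independent of the depth $L$. The proof rests on two observations. Few activation patterns are reachable near the initialization, and one exponential moment counts them. Switching $s$ activations changes a back-propagation matrix by rank at most $s$, and the random output layer is nearly blind to such a change. Hence the Jacobian is almost constant, and convergence follows by a standard argument. The proof also lowers the required width and extends the range of the scaling factor from $\tau=O(1/(\sqrt L\log m))$, where $m$ is the width, to $\tau\le c/\sqrt L$. Along the way we reprove, in a few lines each, their stability bound and the sharpness of the scale $1/\sqrt L$.

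## 1 Introduction

A residual network (ResNet) [1] is built from blocks that add a trainable branch to the identity. We consider the block
$$h_l=\phi(h_{l-1}+\tau W_lh_{l-1}),$$
where $\phi$ is the ReLU and $\tau>0$ is a scaling factor. Zhang et al. [2] identified $\tau=1/\sqrt L$ as the threshold for stability at depth $L$. Their main theorem [2, Theorem 5] concerns training on $n$ inputs at mutual distance at least $\delta$, with $d$ outputs. It states that if
$$\tau\le O\big(1/(\sqrt L\log m)\big),\qquad m\ge\Omega\big(n^8L^7\delta^{-4}d\log^2m\big),$$
then, with probability $1-e^{-\Omega(\log^2m)}$, gradient descent with step size $\Theta(d/(nm))$ reaches loss $\varepsilon$ within $O(n^2\delta^{-1}\log(n\log^2m/\varepsilon))$ iterations.

Their proof passes through perturbed forward bounds, bounds on sparse vectors, perturbed upper and lower gradient bounds, and a semi-smoothness theorem. It also imports the separation of features, the initial gradient lower bound and the trajectory bound from [3, 4]. This raises a question:

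"Can one estimate replace the perturbation analysis?"

We show that it can. Our contributions are the following.

- We prove the theorem from a single perturbation statement: the Jacobian is nearly constant on a ball around the initialization. The only outside results used are textbook facts and the standard inequalities in Appendix A.
- The proof covers $\tau\le c/\sqrt L$. It needs width $\tilde O(n^4L^4\delta^{-4}d)$ and $\tilde O(n/\delta)$ iterations, where $\tilde O$ hides logarithms.

The key step is to treat a whole activation pattern, across all layers, as one object. We count the reachable patterns and take a union bound over them. For a fixed pattern, the change in back-propagation has bounded norm and low rank, and it is independent of the output layer. An ordinary Gaussian matrix bound then controls it.

### 1.1 Related works

The closest work is [2]. We know of no other proof of its convergence theorem. The ResNet analyses in [3, 5, 6] take $\tau=O(1/L)$. The scale $1/\sqrt L$ is studied at initialization in [7, 8], and [9] approximates wide scaled ResNets under gradient flow by kernel regression. Nguyen [10] gives a short convergence proof for feedforward ReLU networks that avoids activation patterns. That proof trains the output layer, which is frozen here, and it multiplies the norms of the layers, which here would cost $e^{\Theta(\sqrt L)}$.

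Several of our ingredients are known.

- Secant activation matrices, Gaussian anti-concentration to limit sign changes, and union bounds over sparse supports appear in Allen-Zhu, Li and Song [3].
- The proof of Theorem 1 keeps the scheme of [2], namely successive conditioning followed by a net.
- The passage from a nearly constant Jacobian to convergence, with its bound on path length, follows Oymak and Soltanolkotabi [11]; see also [4].
- Lemma 4 uses the familiar Hadamard power and matrix Chernoff arguments [11, 12, 13]. Its order $\delta/\sqrt{\log n}$ is not new; see [14, 15] and the references there.

What we add is the count in Lemma 2, its combination with the rank argument in Lemma 3, and a direct proof of separation in Lemma 1.

## 2 Preliminaries

The model is that of [2], with $\phi(t)=\max\{t,0\}$.

- Input layer: $h_0=\phi(Ax)$, with $A\in\mathbb R^{m\times p}$.
- Hidden layers: $g_l=M_lh_{l-1}$ and $h_l=\phi(g_l)$ for $l\in[L]$, where $M_l=I+\tau W_l$ for $l<L$, $M_L=W_L$, and $W_l\in\mathbb R^{m\times m}$.
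- Output layer: $Bh_L$, with $B\in\mathbb R^{d\times m}$.
- Initialization: all entries are independent centered Gaussians. The variance is $2/m$ in $A$ and $W_L$, $1/m$ in $W_1,\dots,W_{L-1}$, and $1/d$ in $B$.

Only $W=(W_1,\dots,W_L)$ is trained. We write $\|W\|_F^2=\sum_l\|W_l\|_F^2$, and $\|\cdot\|$ is the Euclidean or operator norm. A superscript $0$ marks values at initialization. A subscript $i$ marks the sample and is omitted when the sample is fixed. Let $\mathcal F_l$ be the $\sigma$-field generated by $A,W^0_1,\dots,W^0_l$.

Put $\tau_l=\tau$ for $l<L$ and $\tau_L=1$. When $\tau^2L\le1$, Cauchy–Schwarz gives
$$\sum_l\tau_l\|V_l\|\le2\|V\|_F\qquad\text{for all }V=(V_1,\dots,V_L).\tag{1}$$

Given data $(x_i,y_i^*)_{i\le n}$, the residual is $r(W)=(Bh_{i,L}-y_i^*)_{i\le n}$ and the loss is $F(W)=\frac12\|r(W)\|^2$. Gradient descent is $W^{t+1}=W^t-\eta\nabla F(W^t)$, where $\nabla F$ is computed by back-propagation with $\phi'(t)=\mathbf 1_{t\ge0}$.

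**Gates.** A *gate* is a diagonal matrix with entries in $[0,1]$. The initial gates $D_l^0$ have diagonal $\phi'(g_l^0)$. The *secant gate* $D$ of two vectors $g,g'$ has $k$-th entry $\phi'(g_k)$ if $\phi'(g_k)=\phi'(g'_k)$, and $(\phi(g'_k)-\phi(g_k))/(g'_k-g_k)$ otherwise. Thus $\phi(g')-\phi(g)=D(g'-g)$.

For a sequence of gates $D=(D_1,\dots,D_L)$ and $1\le a\le b\le L$, set
$$P_{b,a}(D,W)=(M_bD_{b-1})\cdots(M_{a+1}D_a),\qquad P_{a,a}=I.$$
Given $W$ and $W'$, let $D_l$ be the secant gate of $g_l(W)$ and $g_l(W')$. Induction on $b$ gives
$$g_b(W')-g_b(W)=\sum_{a\le b}\tau_aP_{b,a}(D,W')(W'_a-W_a)h_{a-1}(W).\tag{2}$$
With these gates, define the linear map $J(W,W')$ whose block for a given sample is
$$V\mapsto\sum_{a\le L}\tau_a\,BD_LP_{L,a}(D,W')\,V_a\,h_{a-1}(W).\tag{3}$$
By (2) and the definition of back-propagation,
$$r(W')-r(W)=J(W,W')(W'-W),\qquad\nabla F(W)=J(W,W)^\top r(W).\tag{4}$$
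We write $J^0=J(W^0,W^0)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Forward and Backward Stability

### 3.1 Products of blocks are bounded if $\tau=O(1/\sqrt L)$

The forward pass multiplies by the products below, and the backward pass multiplies by their transposes.

**Theorem 1.** *Let each $D_l$ be an $\mathcal F_l$-measurable gate. For $s\ge\tau^2L$, $0<\epsilon<1$ and $1\le a\le b<L$,*
$$\mathbb P\Big(\|D_bM^0_b\cdots D_aM^0_a\|>\frac{e^s}{1-\epsilon}\Big)\le(1+2/\epsilon)^m\exp\Big(-\frac{ms^2}{8\tau^2L}\Big).$$

*Proof.* For a unit vector $v$, the norm $\|M_l^0v\|$ is distributed as $\|v+\tau Z/\sqrt m\|$ with $Z$ standard Gaussian. This function of $Z$ is $\tau/\sqrt m$-Lipschitz, and its mean is at most $\sqrt{1+\tau^2}\le1+\tau^2/2$. By $x\le e^{x-1}$ and (F1) of Appendix A,
$$\mathbb E\|M_l^0v\|^q\le\exp\big(\tau^2(q+q^2/m)/2\big)\qquad(q>0).$$
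Let $P$ be the product in the statement. Discarding the last gate, conditioning on the earlier layers and repeating gives $\mathbb E\|Pv\|^q\le\exp(\tau^2L(q+q^2/m)/2)$. Markov's inequality with $q=ms/(2\tau^2L)$ yields $\mathbb P(\|Pv\|>e^s)\le\exp(-ms^2/(8\tau^2L))$. Take a union bound over the net in (F3). ∎

Theorem 1 of [2] assumes $\tau^2L\le\min\{s/2,\ s^2/(16(1+\log(1+2/\epsilon)))\}$, with their $1+c$ written as $e^s$. Under that assumption our bound is at most $e^{-2m}$, so a union bound over samples and pairs $a,b$ recovers their statement.

We will use the case $s=\log2$, $\epsilon=1/2$. If $\tau^2L$ is below a small absolute constant, then
$$\mathbb P\big(\|D_bM^0_b\cdots D_aM^0_a\|>4\big)\le e^{-3m}.\tag{5}$$

### 3.2 A converse for larger $\tau$

**Proposition 1.** *If $\|x\|=1$, then $\mathbb E\|h_L^0\|^2\ge(1+\tau^2/2)^{L-1}$. This is unbounded when $L\to\infty$ and $\tau^2L\to\infty$.*

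*Proof.* For $a\ge0$ we have $\phi(a+z)^2+\phi(a-z)^2\ge2a^2+z^2$, as one checks separately for $|z|\le a$ and $|z|>a$. By Gaussian symmetry, $\mathbb E[\|h^0_l\|^2\mid\mathcal F_{l-1}]\ge(1+\tau^2/2)\|h^0_{l-1}\|^2$ for $l<L$. Layers $0$ and $L$ preserve the expected squared norm. ∎

## 4 Global Convergence of Gradient Descent

**Assumption 1.** For all $i$, we have $\|x_i\|=1$, $(x_i)_p=1/\sqrt2$ and $\|y_i^*\|=O(\log m)$. For $i\ne j$, we have $\|x_i-x_j\|\ge\delta>0$.

The conditions on the inputs are those of [2]. They force $\|x_i-x_j\|\le\sqrt2$, so we take $\delta\le\sqrt2$. The bound on the targets is implicit in [2], which uses $F(W^0)=O(n\log^2m)$; we treat its constant as absolute. Put
$$\lambda=\delta/\sqrt{\log(2n)}<2.$$

**Theorem 2.** *There are positive constants $c_0,c_1,C_0$ with the following property. Suppose that Assumption 1 holds, $m\ge2$, and*
$$\tau^2L\le c_0,\qquad 0<\eta\le\frac{c_1d}{nm},\qquad m\ge C_0\,n^4L^4\lambda^{-4}d\,\log^3(eL)\log^2m.\tag{6}$$
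*Then, with probability at least $1-e^{-c\log^2m}$,*
$$F(W^t)\le Cn\log^2m\cdot\exp(-c\,\eta\lambda mt/d)\qquad\text{for all }t\ge0.$$
*In particular, for $\eta=\Theta(d/(nm))$ in this range, the loss is at most $\varepsilon$ after $O\big(n\lambda^{-1}\log(n\log^2m/\varepsilon)\big)$ iterations.*

*Proof outline.* The residual blocks keep the inputs separated (Lemma 1). Few activation patterns are reachable near $W^0$ (Lemma 2), so $J(W,W')$ stays close to $J^0$ (Lemma 3). Separation bounds the smallest singular value of $J^0$ from below (Lemma 4). By (4), gradient descent then behaves as it does for linear least squares. Appendices B–E contain the full proof. ∎

Theorem 2 contains [2, Theorem 5]. Their width condition implies ours, since $n^4\log^2(2n)\,L^4\log^3(eL)=O(n^8L^7)$. Their condition on $\tau$ implies ours once $m$ exceeds a constant. The step size and probability are the same, and $n/\lambda=O(n^2/\delta)$.

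Two differences between the proofs deserve mention. First, [2, Lemma 3] treats a fixed perturbation and then takes a union bound over the iterates, which themselves depend on the initialization. Our estimates hold on a whole ball at once, so this dependence causes no difficulty. Second, counting patterns by their size alone would add a logarithmic factor to the perturbation bound. Lemma 2 avoids it by weighting each switch by how hard it is to make.

## 5 Conclusion

Depth-independent convergence of ResNet follows from stability at initialization, a count of activation patterns and a rank bound. It holds for $\tau$ up to a constant multiple of $1/\sqrt L$, which by Proposition 1 is the order at which stability ends. We do not claim that the width in (6) is optimal.

## Appendix A. Useful Facts

We use Hoeffding's inequality, the Schur product theorem, and the following.

- **(F1)** If $\psi$ is $K$-Lipschitz and $Z$ is a standard Gaussian vector, then $\mathbb Ee^{q(\psi(Z)-\mathbb E\psi(Z))}\le e^{q^2K^2/2}$ [16, Theorem 5.5].
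- **(F2)** An $N\times N'$ standard Gaussian matrix has norm above $\sqrt N+\sqrt{N'}+t$ with probability at most $2e^{-t^2/2}$ [17, Corollary 5.35].
- **(F3)** For $0<\epsilon<1$ there is a set $\mathcal N$ of at most $(1+2/\epsilon)^m$ unit vectors in $\mathbb R^m$ such that $\|P\|\le(1-\epsilon)^{-1}\max_{v\in\mathcal N}\|Pv\|$ for every $P$ [17, Lemmas 5.2 and 5.3].
- **(F4)** Let $X_k$ be independent positive semidefinite $N\times N$ matrices with $\|X_k\|\le K$ and $\sum_k\mathbb EX_k\succeq\mu I$. Then $\sum_kX_k\succeq\mu I/2$ with probability at least $1-Ne^{-\mu/(8K)}$ [18, Theorem 1.1].

From now on we assume the hypotheses of Theorem 2 and set
$$\kappa=\frac{\gamma\lambda}{n\log(eL)},\qquad R=\frac{\kappa^{3/2}}{512L^2},\qquad\mathcal B=\{W:\|W-W^0\|_F\le R\}.$$
Here $\gamma<1/2$ is a small absolute constant, and $C_0$ is chosen large after $\gamma$. The constants $c,C$ in the lemmas depend on neither.

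By (6), $m$ is large and
$$n,L,d\le m,\qquad\kappa m\ge d\log^2m,\qquad\lambda m/(nd)\ge\log^2m.$$
"With high probability" (w.h.p.) means with probability at least $1-e^{-c\log^2m}$. This is preserved under intersections of polynomially many events in $m$, so we may treat each sample, or pair of samples, separately.

## Appendix B. Features at Initialization

**Lemma 1.** *W.h.p., $c\le\|h^0_{i,l}\|\le8$ for all $i$ and $0\le l<L$, and the unit vectors $u_i=h^0_{i,L-1}/\|h^0_{i,L-1}\|$ satisfy $\|u_i-u_j\|\ge c\delta$ for $i\ne j$.*

*Proof.* We omit the superscript $0$. Fix an ordered pair $i\neq j$ and put $\Delta=\|x_i-x_j\|$. (If $n=1$, omit everything that involves $i$.)

By (F2), w.h.p. $\|Ax_j\|\le2$ and $\|A(x_i-x_j)\|\le2\Delta$. Apply (5) to the gates of sample $j$, and to the secant gates of $g_{i,l}$ and $g_{j,l}$. It follows that w.h.p. both sequences
$$z_l=h_{j,l}\qquad\text{and}\qquad z_l=(h_{i,l}-h_{j,l})/\Delta\qquad(0\le l<L)$$
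are bounded in norm by $8$.

*Many coordinates start well.* Call $k$ *good* if $\sqrt m(Ax_j)_k\ge2$ and $\sqrt m(A(x_i-x_j))_k/\Delta\ge2$. These are jointly Gaussian $\mathcal N(0,2)$ variables with correlation $-\Delta/2\in[-1/\sqrt2,0]$. Hence $k$ is good with probability at least $6\beta$, for an absolute constant $\beta>0$. By Hoeffding's inequality, w.h.p. at least $3\beta m$ coordinates are good.

*Few coordinates drift.* For either sequence $z$, call $k$ *bad* if
$$X_{l,k}=-\sqrt m\sum_{a=1}^l\tau(W_az_{a-1})_k$$
is at least $1$ for some $l<L$. Replace $z_l$ by $0$ whenever $\|z_l\|>8$, which w.h.p. changes nothing. Stop each $X_{\cdot,k}$ the first time it is at least $1$.

Given the past, the increments in different coordinates are independent centered Gaussians of variance at most $64\tau^2$. So for a fixed $U\subseteq[m]$, the stopped processes satisfy
$$\mathbb E\exp\Big(q\sum_{k\in U}X_{L-1,k}\Big)\le\exp(32q^2c_0|U|).$$
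If every $k\in U$ is bad, the sum is at least $|U|$. By Markov's inequality this has probability at most $e^{-|U|/(128c_0)}$. For small $c_0$, a union bound over the at most $2^m$ sets with $|U|\ge\beta m$ shows that w.h.p. each sequence has fewer than $\beta m$ bad coordinates.

*Conclusion.* At least $\beta m$ coordinates $k$ are good and are bad for neither sequence. On such a coordinate, induction on $l<L$ shows that the ReLU never clips sample $j$:
$$(h_{j,l})_k=(Ax_j)_k+\sum_{a=1}^l\tau(W_ah_{j,a-1})_k\ge1/\sqrt m.$$
Hence $\|h_{j,l}\|\ge\sqrt\beta$. For sample $i$, the equality in this display holds with "$\ge$" in its place, because $\phi(t)\ge t$. Subtracting gives $(h_{i,L-1}-h_{j,L-1})_k\ge\Delta/\sqrt m$.

All of this holds for both orders of the pair, so we may assume $\|h_{i,L-1}\|\le\|h_{j,L-1}\|$. On the same coordinates,
$$(u_i-u_j)_k\ge\frac{(h_{i,L-1}-h_{j,L-1})_k}{\|h_{i,L-1}\|}\ge\frac{\Delta}{8\sqrt m}.$$
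Thus $\|u_i-u_j\|\ge\sqrt\beta\,\delta/8$. ∎

## Appendix C. The Jacobian after Perturbation

### C.1 Counting activation patterns

Fix a sample. For a set of neurons $S\subseteq[L]\times[m]$, define
$$\operatorname{cost}(S)=\sum_{(l,k)\in S}\frac{(g_l^0)_k^2}{\tau_l^2},\qquad\mathcal S=\{S:\operatorname{cost}(S)\le\kappa^3/L^2\}.$$
The family $\mathcal S$ is closed under taking subsets and does not depend on $B$. We will see that it contains every set of neurons that a point of $\mathcal B$ can switch.

**Lemma 2.** *W.h.p., $|\mathcal S|\le e^{C\kappa m}$, and $|S|\le C\kappa m$ for all $S\in\mathcal S$.*

*Proof.* Put $\xi_{l,k}=\sqrt m\,(g^0_l)_k/\tau_l$. Summing over all subsets of $[L]\times[m]$,
$$|\mathcal S|\le\sum_S\exp\Big(\kappa m-\frac{mL^2}{\kappa^2}\operatorname{cost}(S)\Big)=e^{\kappa m}\prod_{l,k}\Big(1+e^{-(L\xi_{l,k}/\kappa)^2}\Big).$$
Given $\mathcal F_{l-1}$, the variables $\xi_{l,k}$, $k\in[m]$, are independent Gaussians of variance at least $\|h^0_{l-1}\|^2$. When $\|h^0_{l-1}\|\ge c$ their densities are at most $C$, so each factor has conditional mean at most $1+C\kappa/L$.

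Multiply the product by the indicators of the events $\{\|h^0_{l-1}\|\ge c\}$, $l\in[L]$. By Lemma 1, w.h.p. this changes nothing. By successive conditioning, the result has mean at most $(1+C\kappa/L)^{mL}\le e^{C\kappa m}$. Markov's inequality gives the first claim, with additional failure probability $e^{-\kappa m}$. The second claim follows from $2^{|S|}\le|\mathcal S|$. ∎

### C.2 The Jacobian is nearly constant

**Lemma 3.** *W.h.p., for all $W,W'\in\mathcal B$,*
$$\|J(W,W')\|\le C\sqrt{nm/d},\qquad\|J(W,W')-J^0\|\le C\sqrt{\kappa nm/d}.$$

*Proof.* It suffices to bound the block of one sample, without the factor $\sqrt n$. By (F2), w.h.p. $\|W_L^0\|\le4$ and $\|B\|\le3\sqrt{m/d}$.

Call a sequence of gates $D$ *admissible* if the positions where it differs from $D^0$ form a set in $\mathcal S$. Let $D^S$ be $D^0$ with the entries in $S$ switched between $0$ and $1$. The norms in (7) and (10) below are convex in each entry of $D$ separately. Since $\mathcal S$ is closed under subsets, it is enough to prove those two bounds for $D=D^S$ with $S\in\mathcal S$.

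*Step 1: admissible products are bounded.* For small $\gamma$, Lemma 2 shows that every $S\in\mathcal S$ has at most $s=m/\log(eL)$ elements. There are at most $(emL/s)^s\le e^{2m}$ subsets of $[L]\times[m]$ with at most $s$ elements. For each fixed such subset, $D^S_l$ is $\mathcal F_l$-measurable, so (5) applies. A union bound, together with $\|W_L^0\|\le4$, gives w.h.p.
$$\|P_{b,a}(D,W^0)\|\le16\qquad\text{for all admissible }D\text{ and all }a\le b.\tag{7}$$

For admissible $D$ and $W\in\mathcal B$, telescoping gives
$$P_{b,a}(D,W)-P_{b,a}(D,W^0)=\sum_{a<l\le b}\tau_lP_{b,l}(D,W^0)(W_l-W_l^0)D_{l-1}P_{l-1,a}(D,W).$$
Let $K=\max_{a\le b}\|P_{b,a}(D,W)\|$. By (1), the right side has norm at most $32RK\le K/2$. Hence $K\le16+K/2$, and so
$$\|P_{b,a}(D,W)\|\le32,\qquad\|P_{b,a}(D,W)-P_{b,a}(D,W^0)\|\le CR.\tag{8}$$

*Step 2: all gates that occur in $\mathcal B$ are admissible.* Say that $W\in\mathcal B$ *switches* $(l,k)$ if $\phi'(g_l(W))_k\ne\phi'(g_l^0)_k$. We show by induction that the neurons switched in each layer cost at most $\kappa^3/(4L^3)$ in total.

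Suppose this holds below layer $b$. Then the secant gates of $W^0$ and $W$ below layer $b$, followed by $D^0_b,\dots,D^0_L$, are admissible. Since $P_{b,a}$ uses only gates below layer $b$, we get from (2), (8) and Lemma 1 that
$$\|g_b(W)-g_b^0\|\le256\sum_{a\le b}\tau_a\|W_a-W_a^0\|\le256R\min\{\tau_b\sqrt L,\,2\}.\tag{9}$$
A switched neuron satisfies $|(g_b^0)_k|\le|(g_b(W)-g_b^0)_k|$. So layer $b$ costs at most $256^2R^2L=\kappa^3/(4L^3)$, which completes the induction.

The secant gates of any $W,W'\in\mathcal B$ differ from $D^0$ only at neurons switched by $W$ or by $W'$. These cost at most $\kappa^3/(2L^2)$, so those gates are admissible. Also, (9) gives $\|h_b(W)-h_b^0\|\le CR$.

*Step 3: switching has low rank.* Put
$$E_a(D)=D_LP_{L,a}(D,W^0)-D^0_LP_{L,a}(D^0,W^0).$$
Changing one entry of one gate changes the product by a matrix of rank at most one. So for $S\in\mathcal S$, the matrix $E_a(D^S)$ has rank at most $|S|\le C\kappa m$. By (7), its norm is at most $32$.

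Condition on $\mathcal F_L$. This fixes $\mathcal S$ and all these matrices, and leaves the law of $B$ unchanged. Let the columns of $Q$ be an orthonormal basis of the range of $E_a(D^S)$. Then $\|BE_a(D^S)\|\le32\|BQ\|$, and $\sqrt d\,BQ$ is a standard Gaussian matrix with $d\le\kappa m$ rows and at most $C\kappa m$ columns.

Apply (F2) with $t^2$ a large multiple of $\kappa m$, and take a union bound over the at most $Le^{C\kappa m}$ pairs $(a,S)$. W.h.p.,
$$\|BE_a(D)\|\le C\sqrt{\kappa m/d}\qquad\text{for all admissible }D\text{ and all }a.\tag{10}$$

*Conclusion.* By (8) and Step 2, the $a$-th term of (3) has norm at most $C\sqrt{m/d}\,\tau_a\|V_a\|$. In this term, replace $h_{a-1}(W)$ by $h^0_{a-1}$, then $P_{L,a}(D,W')$ by $P_{L,a}(D,W^0)$, and then $D$ by $D^0$. By (9), (8) and (10) respectively, the total change is at most
$$C(R+R+\sqrt\kappa)\sqrt{m/d}\;\tau_a\|V_a\|.$$
Since $R\le\sqrt\kappa$, summing over $a$ with (1) proves both bounds. ∎

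## Appendix D. Gradient Lower Bound at Initialization

**Lemma 4.** *W.h.p., $\|(J^0)^\top v\|^2\ge c\lambda(m/d)\|v\|^2$ for all $v\in\mathbb R^{nd}$.*

*Proof.* Condition on $\mathcal F_{L-1}$ and assume the conclusions of Lemma 1. Let $w_k$ be the rows of $W_L^0$ and $b_k$ the columns of $B$. Put $\rho_{ij}=\langle u_i,u_j\rangle$. Let $G_k$ be the Gram matrix of the $n$ vectors $\phi'(\langle w_k,u_i\rangle)u_i$, and put $\tilde v_i=\|h^0_{i,L-1}\|v_i$. Keeping only the last layer,
$$\|(J^0)^\top v\|^2\ge\sum_k\Big\|\sum_i\langle b_k,\tilde v_i\rangle\,\phi'(\langle w_k,u_i\rangle)\,u_i\Big\|^2=\tilde v^\top\Big(\sum_kG_k\otimes b_kb_k^\top\Big)\tilde v.$$

The probability that $\langle w_k,u_i\rangle$ and $\langle w_k,u_j\rangle$ are both nonnegative is $\frac14+\frac1{2\pi}\arcsin\rho_{ij}$. Expanding the arcsine,
$$\mathbb EG_k=\frac\rho4+\frac1{2\pi}\sum_{q\ge0}\binom{2q}{q}\frac{\rho^{\circ(2q+2)}}{4^q(2q+1)},$$
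where $\circ$ denotes the entrywise power. Every term is positive semidefinite, and for $q\ge1$ the $q$-th coefficient is at least $cq^{-3/2}$.

The $u_i$ have nonnegative entries, so $0\le\rho_{ij}\le1-c\delta^2$ for $i\ne j$. For $q\ge C\delta^{-2}\log(2n)=C\lambda^{-2}$, the off-diagonal entries of $\rho^{\circ(2q+2)}$ are at most $1/(2n)$, so this matrix is $\succeq I/2$. Summing over these $q$ gives $\mathbb EG_k\succeq c\lambda I$.

Let $X_k=G_k\otimes b_kb_k^\top\,\mathbf 1\{\|b_k\|^2\le6\}$, so that $\|X_k\|\le6n$. Since $\mathbb E\|b_k\|^2=1$ and $\mathbb E\|b_k\|^4\le3$, the truncation removes at most half of $\mathbb E\|b_k\|^2$. By independence and rotational invariance, $\mathbb EX_k\succeq(c\lambda/d)I$.

Now (F4) gives $\sum_kX_k\succeq(c\lambda m/d)I$, except with probability $nd\,e^{-c\lambda m/(nd)}$. Finally, $\|\tilde v\|\ge c\|v\|$ by Lemma 1. ∎

## Appendix E. Proof of Theorem 2

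W.h.p. $\|h^0_{i,L}\|\le32$ for all $i$. Conditioning on $\mathcal F_L$ and applying (F2) with $t=\log m$ gives $\|Bh^0_{i,L}\|\le C\log m$ w.h.p. Hence $\|r(W^0)\|^2\le Cn\log^2m$.

Let $\sigma^2=c\lambda m/d$ be the bound in Lemma 4, and let $\Lambda=C\sqrt{nm/d}\ge\sigma$ be the first bound in Lemma 3. We choose the constants in turn:

- $\gamma$, so that Lemma 3 gives $\|J(W,W')-J^0\|\le\sigma/5$ for all $W,W'\in\mathcal B$;
- $c_1$, so that $\eta\Lambda^2\le1/2$;
- $C_0$, so that (6) gives
$$\frac{25\|r(W^0)\|^2}{\sigma^2}\le\frac{Cnd\log^2m}{\lambda m}\le\frac{\gamma^3\lambda^3}{512^2\,n^3L^4\log^3(eL)}=R^2.$$

The rest is deterministic. Write $r_t=r(W^t)$. We prove by induction that
$$\|W^t-W^0\|_F+\frac5\sigma\|r_t\|\le R.\tag{11}$$
The case $t=0$ was just checked. Assume (11) at time $t$. If $r_t=0$, the iteration is stationary, so assume $r_t\ne0$.

Put $J=J(W^t,W^t)$ and $\nabla=J^\top r_t$. The step has length $\eta\|\nabla\|\le\eta\Lambda\|r_t\|\le\|r_t\|/\sigma$, so $W^{t+1}\in\mathcal B$. Therefore both $J$ and $\bar J=J(W^t,W^{t+1})$ lie within $\sigma/5$ of $J^0$, and
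$$\|\nabla\|\ge\tfrac45\sigma\|r_t\|,\qquad\|\bar J^\top r_t-\nabla\|\le\tfrac25\sigma\|r_t\|\le\tfrac12\|\nabla\|.$$
By (4), $r_{t+1}=r_t-\eta\bar J\nabla$. Hence
$$\|r_{t+1}\|^2\le\|r_t\|^2-2\eta\langle\bar J^\top r_t,\nabla\rangle+\eta^2\Lambda^2\|\nabla\|^2\le\|r_t\|^2-\frac\eta2\|\nabla\|^2.\tag{12}$$
It follows that
$$\|r_t\|-\|r_{t+1}\|\ge\frac{\eta\|\nabla\|^2}{4\|r_t\|}\ge\frac\sigma5\|W^{t+1}-W^t\|_F,$$
which gives (11) at time $t+1$.

Thus (12) holds at every step, and $F(W^{t+1})\le(1-\frac8{25}\eta\sigma^2)F(W^t)$. Together with $F(W^0)\le Cn\log^2m$ and $\sigma^2=c\lambda m/d$, this proves the theorem. ∎
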